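# The Price of Zero-Shot Steering: Nearly Tight State-Size Bounds for Multi-Objective Finetuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A steerable language model lets its user reweight several rewards after training. It can be trained on all rewards together, or assembled zero-shot from experts that each saw one reward. We compare the two by the number of bits of hidden state that must be read per token to be $\varepsilon$-optimal for every weighting. Our bounds are worst-case, for a fixed number of rewards in $[0,1]$, a binary vocabulary and computationally unrestricted encoders. Let $\alpha$ be the smallest KL weight, $H$ the response length and $d$ the dimension of the set of weightings. For $e^{-1/\alpha}\lesssim\varepsilon\lesssim\alpha^2$ and $1/\alpha\lesssim H\le1/\varepsilon$, a state built from all rewards needs $\Theta(\alpha^{-d/2}\log^{d/2+1}(1/\varepsilon))$ bits. The best zero-shot method needs $\alpha He^{1/\alpha}/\varepsilon$ bits, up to a factor polylogarithmic in $1/\alpha$. An exponential gap remains when the experts interact freely, which covers finite-precision parameter averaging. The optimal joint rate is attained by conditioning a single attention query, over a number of slots that is independent of $H$. These results concern representation, not the convergence of training.

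## 1 Introduction

Reward-based finetuning adapts a language model (LM) to one fixed balance of objectives, but different users want different balances. Multi-objective finetuning (MOFT) therefore seeks one policy that takes reward weights at inference time and is near-optimal for all of them.

There are two main approaches. *Zero-shot* methods train one expert per reward and then combine parameters [2] or logits [3, 4]. *Multi-task* methods train on all rewards together. Wang et al. [1] introduced Conditional Language Policy (CLP), a multi-task method that keeps one copy of selected parameters per reward and averages the copies. In their experiments, multi-task training beat zero-shot merging. Conditioning the attention layers worked about as well as conditioning everything, while conditioning the logit layer worked poorly.

Existing theory does not say whether these gaps are inherent. The analysis in [1] treats a whole response as one action, and its counterexample for zero-shot methods has no KL penalty. With a positive penalty, exact experts determine the optimal policy for every weighting. So if multi-task training is necessary, it must be because it saves some resource.

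This paper identifies such a resource: the size of the hidden state from which the next token is produced. To choose a token, a policy must know how the rewards co-vary over possible continuations. We show that an encoder with access to all rewards can summarize this very compactly. Separate experts can do essentially no better than report the scores of a large number of shared rollouts.

For a fixed number of bounded rewards and unrestricted encoders, we contribute the following.

1. We give an instance of CLP that conditions only one attention query and is $\varepsilon$-optimal for all weightings. Its number of slots does not depend on the response length or the vocabulary (Section 3).
2. We prove that, for binary vocabularies and the parameter range above, no scheme with a weight-independent state improves on its worst-case state size by more than a constant factor (Section 4.1).
3. We nearly determine the worst-case state size of zero-shot MOFT for small $\varepsilon$ and long responses. It is exponential in $1/\alpha$ and linear in both $H$ and $1/\varepsilon$. At constant regret we also prove an exponential gap in the total size of the finetuned parameters (Sections 4.2 and 4.3).

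## 2 Problem Setup

A response $y$ consists of $H$ tokens from a finite vocabulary $\mathcal A$. A *prefix* $s$ is a prompt $x$ followed by part of a response. We are given a reference policy $\pi_{\rm ref}$ and rewards $R(x,y)\in[0,1]^m$ with $m\ge2$. For weights $w\in\Delta_m$ and a KL weight $\alpha\in[\alpha_{\min},1]$, the value of a policy is
$$V_{\alpha,w}(\pi)=\mathbb E\big[(1-\alpha)\,w\cdot R(x,y)-\alpha\,\mathrm{KL}(\pi(\cdot\mid x)\,\|\,\pi_{\rm ref}(\cdot\mid x))\big].$$
The maximizer is $\pi_z\propto\pi_{\rm ref}\,e^{z\cdot R}$, where $z=\frac{1-\alpha}{\alpha}w$. The regret of $\pi$ (its gap to the optimal value) and the optimal next-token law are
$$\mathrm{Reg}_z(\pi)=\alpha\,\mathbb E_x\mathrm{KL}(\pi\,\|\,\pi_z),\qquad \pi_z(a\mid s)=\pi_{\rm ref}(a\mid s)\frac{Z_{sa}}{Z_s},\qquad Z_s=\mathbb E_{\pi_{\rm ref}}[e^{z\cdot R}\mid s].\tag{1}$$

**Weightings.** Let $B=(1-\alpha_{\min})/\alpha_{\min}$, and assume $B\ge3$. We treat two sets of weightings together.

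- If $\alpha=\alpha_{\min}$ is fixed, then $\mathcal Z=\{z\ge0:\|z\|_1=B\}$ and $d=m-1$.
- If $\alpha$ also varies, then $\mathcal Z=\{z\ge0:\|z\|_1\le B\}$ and $d=m$.

**Steering schemes.** At each prefix, encoders compute a *state*. A *head* then maps the state and $z$ to a next-token distribution. The encoding rules and the head are fixed before the rewards are known. They may depend on $\pi_{\rm ref}$, on the prefix, and on a shared random seed that is drawn once and frozen. Everything reward-dependent that the head reads counts as state. There are three types of scheme.

- **Multi-task.** One encoder knows the whole function $R$, does not see $z$, and outputs $b$ bits.
- **Zero-shot.** Expert $i$ knows the whole function $R_i$ and no other reward, does not see $z$, and outputs $b$ bits. This covers any rule for combining the experts' logits, values or hidden vectors at finite precision.
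- **Interactive zero-shot.** Expert $i$ knows $R_i$ and $z$. The experts publicly exchange $b$ bits in total, over any number of rounds, and the head reads the transcript.

The last type covers parameter averaging. To evaluate $(\sum_iw_iW^{(i)})v$, each expert publishes $W^{(i)}v$. In fixed-point arithmetic, $b$ is then at most $m$ times the number of bits in these activations over a forward pass on the whole prefix.

A scheme is *$\varepsilon$-optimal* if its regret, averaged over the seed, is at most $\varepsilon$ for every $R$ and every $z\in\mathcal Z$. For each type, consider the least $b$ for which an $\varepsilon$-optimal scheme exists for every reference policy on a binary vocabulary. We call these numbers $b_{\rm MT}$, $b_{\rm ZS}$ and $b_{\rm IZS}$.

**Notation.** Throughout, $0<\varepsilon\le1/2$, $\delta=\varepsilon/\alpha_{\min}$ and $L=\log(B/\varepsilon)$. By (1), regret at most $\varepsilon$ forces KL error at most $\delta$. The constants $c,C>0$ depend only on $m$ and may change between occurrences. We ignore prefixes and tokens of reference probability zero.

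## 3 Query-Conditioned Language Policy

### 3.1 Conditioning Mechanism

An unconditioned encoder maps a prefix to $K$ *slots*, each with a key and a value. One attention layer reads the slots. Its query is the only conditioned parameter, and it is conditioned by the rule of [1].

> **Algorithm 1: query-CLP**
>
> **Parameters:** queries $q^{(i)}=(Be_i,1)$ for $i\in[m]$, and $q_{\rm ref}=(0,1)$.
>
> **Input:** prefix $s$ and weightings $(\alpha,w)$.
>
> 1. Encode $s$ into keys $k_j\in\mathbb R^{m+1}$ and values $v_j\in\mathbb R^{\mathcal A}$, for $j\in[K]$.
> 2. Set $\beta=\frac{\alpha-\alpha_{\min}}{\alpha(1-\alpha_{\min})}$ and $q=(1-\beta)\sum_iw_iq^{(i)}+\beta q_{\rm ref}$, so that $q=(z,1)$.
> 3. Compute $o=\sum_j\mathrm{softmax}_j(q\cdot k_j)\,v_j$.
> 4. Sample the next token with probability proportional to $o_+=\max(o,0)$.

### 3.2 Few Slots Suffice for All Weightings

**Theorem 1.** *For every finite vocabulary and every $H$, $\pi_{\rm ref}$ and $R$, there is an encoder with at most*
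$$K=C\,(BL+L^2)^{d/2}$$
*slots per prefix for which Algorithm 1 has regret at most $\varepsilon$ at every $z\in\mathcal Z$.*

With two rewards, fixed $\alpha$ and $L\le B$, this is $O(\sqrt{L/\alpha})$ slots. The encoder's computation is shared by all weightings.

One slot per possible reward vector would be exact. The proof compresses these slots by covering the reward cube with ellipsoids adapted to the log-partition function. To avoid a dependence on $H$, it charges each token's error to the information that the token carries about the final reward. The total of this information is bounded independently of $H$. The full proof is in Appendix A.

### 3.3 Why the Logit Layer Is Not Enough

We split the counterexample of [1] into two tokens, with a uniform reference and fixed $\alpha$. First token $0$ earns rewards $(\frac34,\frac34)$. After first token $1$, the second token chooses between $(1,0)$ and $(0,1)$.

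Token $1$ is the right first token at both extreme weightings, and token $0$ is right at their midpoint. In each case the wrong token has optimal probability at most $2e^{-B/4}$. If the logits are affine in $w$, the policy picks the wrong token with probability at least $1/2$ at one of these three weightings. For any event $E$,
$$\mathrm{KL}(\hat P\,\|\,P)\ge\hat P(E)\log\frac1{P(E)}-\log2.\tag{2}$$
So logit-CLP has regret at least $\frac18-2\alpha$, whatever its width or training. Query-CLP is exact here with three slots.

## 4 State-Size Bounds

We ask two questions.

- **Conditioning:** Could a more elaborate head work with a smaller state than query-CLP?
- **Training:** How much larger must the state be if each expert sees only its own reward?

### 4.1 Multi-Task Schemes

**Theorem 2.** *(a) Algorithm 1, with rounded slots and clipped output, gives*
$$b_{\rm MT}\le C(BL+L^2)^{d/2}(L+\log H).$$
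*(b) If $\delta\le c$ and $H\ge CL$, then*
$$b_{\rm MT}\ge c\,B^{d/2}\log^{d/2+1}(1/\delta).$$

The lower bound hides a table in the rewards and recovers it from the first-token probabilities at different weightings. The proof is in Appendix B.

### 4.2 Zero-Shot Schemes

**Theorem 3.** *If $\delta\le c$ and $H\ge C(B+L)$, then*
$$c\,\frac{He^B}{\delta}\le b_{\rm ZS}\le C(\log B)^m\frac{He^B}{\delta},\qquad b_{\rm IZS}\ge c\,\frac{He^{B/2}}{\delta}.$$
*Each lower bound holds for a uniform reference, two binary rewards, and one weighting known in advance.*

In the upper bound, each expert reports one bit about each of a shared set of reference rollouts. In the lower bounds, each reward alone is pure noise. Every token in the first half of the response shifts the *correlation* of the rewards slightly, in a hidden direction, and a near-optimal policy must detect these directions. The proof is in Appendix C.

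### 4.3 Counterexample at Constant Regret

A simpler construction gives a gap at constant regret. It also applies to the total size of the finetuned parameters.

**Proposition 4.** *Let $m=2$, fix $\alpha=\alpha_{\min}$, and let $n$ be a power of two. There is a family of instances with $H=1+\log_2n$ on which:*

*(a) a jointly computed table of $O(\log 2n)$ bits in total specifies a policy with regret at most $\alpha\log(2n)$ for every $w$;*

*(b) every interactive zero-shot scheme with regret below $\frac1{12}-\alpha\log(4n)$ at $w=(\frac12,\frac12)$ exchanges $\Omega(n)$ bits.*

Experts can always publish their parameters. So (b) forces their finetuned parameters to occupy $\Omega(n)$ bits, whatever the merging rule. For $\alpha\le1/100$ and $n\le e^{B/100}$, the regret in (a) is below $1/50$ and the threshold in (b) is above $1/15$. The proof is in Appendix C.3.

**Summary of the bounds.** Suppose $e^{-B}\le\varepsilon\le c\,\alpha_{\min}^2$ and $CB\le H\le1/\varepsilon$. Then $L\le2B$, and $L$, $\log(1/\delta)$ and $\log(1/\varepsilon)$ agree up to constant factors. Writing $\alpha$ for $\alpha_{\min}$, Theorems 2 and 3 give the following.

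| Scheme | Bits of state per token |
|---|---|
| Multi-task (attained by query-CLP) | $\Theta\big(\alpha^{-d/2}\log^{d/2+1}(1/\varepsilon)\big)$ |
| Interactive zero-shot | $\Omega\big(\alpha He^{1/(2\alpha)}/\varepsilon\big)$ |
| Zero-shot | $\alpha He^{1/\alpha}/\varepsilon$, up to a factor $O(\log^m(1/\alpha))$ |

Good coverage does not close the gap. If $\alpha_{\min}$ is constant, any two optimal policies have likelihood ratio at most the constant $e^{2B}$. Yet under the assumptions of Theorem 3, both zero-shot sizes are then $\Theta(H/\varepsilon)$, while $b_{\rm MT}=O(\log^d(1/\varepsilon)\log(H/\varepsilon))$.

## 5 Related Works

On **combining experts**, the mismatch between token-level and sequence-level products is known [3, 5, 6]. Shi et al. [4] give counterexamples to parameter merging. Chow et al. [7] bound the regret of logit mixtures in terms of approximation errors. Cao et al. [8] bound merging distortion assuming linear mode connectivity. These works study particular rules, whereas Theorem 3 covers every encoder and every combining rule.

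On **compact steerable models**, Kim et al. [9] construct portfolios of about $\varepsilon^{-(m-1)}$ policies, up to logarithms. Recovering optimal policies from the reference policy's reward distribution is the idea behind Q♯ [10]; see also [11]. Theorems 1 and 2 determine how far that distribution can be compressed. Attention coresets [12, 13] keep subsets of order $e^{\rho}/\varepsilon$ slots for queries of norm $\rho$. Our bound is smaller in fixed dimension because we allow new weights and signed values.

Among our **tools**, Lemma 3 is a form of the Macbeath-region covering of Arya, da Fonseca and Mount [15], whose exponent goes back to Dudley [14]. Lemma 4 adapts the inequalities of Liu [17] for biased Bernoulli pairs, which build on [16, 18]. We prove both in the forms we need. Shifting a correlation by common randomness is an idea of Hadar et al. [16].

## 6 Conclusion

In the worst case, with finite-precision states, separately trained experts need exponentially more state than a jointly built encoder to steer over all weightings. In the range of Section 4, one conditioned attention query uses the smallest possible weight-independent state, up to constants. Open questions include (a) the exact dependence of $b_{\rm IZS}$ on $\alpha$, (b) sharp rates when $m$ grows, and (c) conditions under which policy gradient learns the slots.

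## Limitations

Our encoders are unrestricted, so the upper bounds do not control the size of the network that computes the state. Query-CLP reads encoder-generated slots and is not the T5 architecture tested in [1]. The hard rewards in Theorem 3 are large random tables, and zero-shot methods may do well on structured rewards. The constants are not optimized, and some grow at least exponentially with $m$.

# Appendices

## A Theory of Query Conditioning

For nonnegative vectors, let $\mathsf h^2(P,Q)=\sum_a(\sqrt{P(a)}-\sqrt{Q(a)})^2$. For distributions we have $\mathsf h^2\le\mathrm{KL}$. If $Q\le MP$, then $\mathrm{KL}(Q\|P)\le(2+\log M)\,\mathsf h^2(Q,P)$ [19, Lemma 5].

For a distribution $\mu$ on $[0,1]^m$, write $\mu_z(r)\propto\mu(r)e^{z\cdot r}$. Fix a net $\mathcal G\subset\mathcal Z$ of $\ell_1$-radius one, with $|\mathcal G|\le(CB)^d$. Since $\mu_z\le e^{\|z-z'\|_1}\mu_{z'}$,
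$$\mu^*:=\max_{z\in\mathcal Z}\mu_z\le e\sum_{g\in\mathcal G}\mu_g,\qquad\text{and}\qquad\mu^*\le e^{2B}\mu_z\ \text{ for all }z\in\mathcal Z.\tag{3}$$

### A.1 Proof of Theorem 1

Round each reward down to a multiple of $\varepsilon/2$. This lowers every policy's value by between $0$ and $\varepsilon/2$. So it suffices to achieve KL error $\varepsilon/2$ for the rounded rewards at each prompt. From now on $R$ takes at most $(1+2/\varepsilon)^m$ values.

**The slots.** Let $\mu_s$ be the law of $R$ under $\pi_{\rm ref}(\cdot\mid s)$, and let $p_{s,r}(a)=\pi_{\rm ref}(a\mid s,R=r)$. Tilting by a function of $R$ does not change conditional laws given $R$, so
$$P:=\pi_z(\cdot\mid s)=\sum_r\mu_{s,z}(r)\,p_{s,r}.$$
Apply Lemma 1 below to $\mu_s$, with an accuracy $\eta$ chosen later. Use its keys, and the values $v_j=\sum_r\sigma_j(r)p_{s,r}$. Then $o=\sum_r\hat\mu_z(r)p_{s,r}$. Both $\hat\mu_z$ and $\mu_{s,z}$ have total mass one, so coordinatewise
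$$|o-P|\le\eta\sum_r\bar\mu(r)\,|p_{s,r}-P|.\tag{4}$$
By (3), also $o\le P+\eta\sum_r\bar\mu(r)p_{s,r}\le(1+e^{2B})P$.

**Bounding the error at one prefix.** Let $\hat P=o_+/\|o_+\|_1$. The entries of $o$ sum to one, so $\|o_+\|_1\ge1$. Hence $\hat P\le(1+e^{2B})P$. Moreover, $\sqrt{\hat P}$ is the projection of $\sqrt{o_+}$ onto the Euclidean unit ball, which gives $\mathsf h(\hat P,P)\le\mathsf h(o_+,P)$.

For $p>0$, the function $\Psi_p(t)=t^2/(p+t)$ is convex and increasing on $t\ge0$, and vanishes at zero. For $u\ge0$ it satisfies
$$\tfrac14\Psi_p(|u-p|)\le(\sqrt u-\sqrt p)^2\le2\Psi_p(|u-p|).$$
Jensen's inequality and (4) therefore give $\mathsf h^2(o_+,P)\le8\eta\sum_r\bar\mu(r)\,\mathsf h^2(p_{s,r},P)$. Using (3),
$$\mathrm{KL}(\hat P\|P)\le8e\eta(2B+3)\sum_{g\in\mathcal G}J_g(s),\qquad J_g(s):=\sum_r\mu_{s,g}(r)\,\mathsf h^2\big(p_{s,r},\pi_z(\cdot\mid s)\big).\tag{5}$$

**Summing over the response.** Let $s_t$ be the prefix after $t$ tokens. A continuation from $\pi_g(\cdot\mid s)$ can be drawn by first drawing $r\sim\mu_{s,g}$ and then following the laws $p_{\cdot,r}$. By $\mathsf h^2\le\mathrm{KL}$ and the chain rule,
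$$\begin{aligned}\mathbb E_{\pi_g}\Big[\sum_{t\ge|s|}J_g(s_t)\,\Big|\,s\Big]&\le\sum_r\mu_{s,g}(r)\,\mathrm{KL}\big(\pi_z(\cdot\mid s,R=r)\,\|\,\pi_z(\cdot\mid s)\big)\\&=\sum_r\mu_{s,g}(r)\log\frac1{\mu_{s,z}(r)}\ \le\ m\log(1+2/\varepsilon)+2B=:A.\end{aligned}$$
This holds at every prefix, so Khasminskii's moment argument applies to $\Sigma_g=\sum_{t<H}J_g(s_t)$. Namely,
$$\Sigma_g^k\le k!\sum_{t_1\le\dots\le t_k}J_g(s_{t_1})\cdots J_g(s_{t_k}),$$
and successive conditioning gives $\mathbb E_{\pi_g}\Sigma_g^k\le k!A^k$. Thus $\mathbb E_{\pi_g}e^{\Sigma_g/(2A)}\le2$.

Let $\hat\pi$ be the policy of Algorithm 1, and let $\kappa=\mathrm{KL}(\hat\pi\|\pi_z)$, which is finite. The Donsker–Varadhan inequality gives
$$\mathbb E_{\hat\pi}\Sigma_g\le2A\big(\mathrm{KL}(\hat\pi\|\pi_g)+\log2\big)\le2A(\kappa+2B+1).$$
Summing (5) along $\hat\pi$ yields
$$\kappa\le\Gamma(\kappa+2B+1),\qquad\Gamma=16e\eta(2B+3)|\mathcal G|A.\tag{6}$$
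Choose $\eta$ so that $\Gamma=\varepsilon/(64(2B+1))$. Then $\kappa\le\varepsilon/2$. Since $\log(B/\eta)\le CL$, Lemma 1 gives the stated number of slots. ∎

### A.2 Lemmas

**Lemma 1.** *Let $\mu$ be a finitely supported distribution on $[0,1]^m$, let $0<\eta\le1/2$, and put $\Lambda=\log(B/\eta)$. There are a distribution $\bar\mu\le\mu^*$, at most $C(B\Lambda+\Lambda^2)^{d/2}$ keys $k_j$, and signed measures $\sigma_j$ of total mass one on $\operatorname{supp}\mu$, such that*
$$\hat\mu_z:=\sum_j\mathrm{softmax}_j\big((z,1)\cdot k_j\big)\,\sigma_j$$
*satisfies $|\hat\mu_z-\mu_z|\le\eta\bar\mu$ pointwise for all $z\in\mathcal Z$. The key entries and the norms $\|\sigma_j\|_1$ have magnitude at most $e^{C\Lambda}$.*

*Proof.* Let $S=\sum_r\mu^*(r)$ and $\bar\mu=\mu^*/S$. By (3), $1\le S\le(CB)^d$. On the support of $\mu$, define $\phi_z=\mu_z/\mu^*\in(0,1]$.

If $\alpha$ varies, let $Tr=r$. If it is fixed, let $Tr=(r_i-r_m)_{i<m}$. In both cases $Tr\in[-1,1]^d$, and $z\cdot r-z_{1:d}\cdot Tr$ does not depend on $z$. Put
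$$g_z(\xi)=z_{1:d}\cdot\xi-\log\mathbb E_\mu e^{z\cdot r},\qquad I=\max_{z\in\mathcal Z}g_z.$$
Then $I$ is convex and $B$-Lipschitz, and $\phi_z=e^{g_z-I}\circ T$. Let $\tau=e^{-C_0\Lambda}$, with $C_0$ chosen below. Lemma 2 gives a space $F$ of functions on $\operatorname{supp}\mu$ that approximates every $\phi_z$ uniformly within $\tau$. Its dimension is $D\le C(BC_0\Lambda+C_0^2\Lambda^2)^{d/2}$.

Choose $D$ support points maximizing the absolute determinant of the evaluation matrix of a basis of $F$. By Cramer's rule, $f(r)=\sum_j\ell_j(r)f(r_j)$ for all $f\in F$, with $|\ell_j|\le1$. By Carathéodory's theorem, there are also probability weights $\lambda_j$ on at most $D+1$ support points with $\sum_j\lambda_jf(r_j)=\bar\mu(f)$ for all $f\in F$.

Merge the two lists into $K\le2D+1$ nodes, setting missing $\ell_j$ or $\lambda_j$ to zero. The functions $u_j=\ell_j-\bar\mu(\ell_j)+\lambda_j$ satisfy
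$$\sum_ju_j(r)f(r_j)=f(r)\quad(f\in F),\qquad\bar\mu(u_j)=\lambda_j,\qquad\sum_j|u_j|\le2K+1.$$
Define
$$\sigma_j=\frac{(u_j+\tau)\,\bar\mu}{\lambda_j+\tau},\qquad N_z=S\sum_j(\lambda_j+\tau)\,\phi_z(r_j)\,\sigma_j.$$
Each $\sigma_j$ has mass one and $\ell_1$-norm at most $4/\tau$. Replacing $\phi_z$ by its approximant in $F$ shows that
$$|N_z-\mu_z|\le\big((2K+1)\tau+\tau+K\tau\big)\mu^*\le5K\tau\mu^*.$$
So the mass of $N_z$ is within $5KS\tau$ of one. For large $C_0$ we have $20KS^2\tau\le\eta$. The normalized $N_z$ then differs from $\mu_z$ by at most $20KS\tau\mu^*\le\eta\bar\mu$. It equals $\hat\mu_z$ for the keys
$$k_j=\Big(r_j,\ \log\frac{(\lambda_j+\tau)\mu(r_j)}{\mu^*(r_j)}\Big).$$
These obey the stated bound because $e^{-B}\le\mu^*/\mu\le e^B$. ∎

**Lemma 2.** *Let $I:\mathbb R^d\to\mathbb R$ be convex and $B$-Lipschitz, and let $\Lambda\ge1$. There is a space of dimension at most $C(B\Lambda+\Lambda^2)^{d/2}$ that approximates $e^{g-I}$ within $e^{-\Lambda}$, uniformly on $[-1,1]^d$, for every affine $g\le I$.*

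*Proof.* Apply Lemma 3 to $I/\Lambda$. It gives at most $C(1+B/\Lambda)^{d/2}$ ellipsoids $E$. Each has an affine $\ell$ with $\ell\ge I$ on $2E$ and $\ell-I\le C_1\Lambda$ on $E\cap[-1,1]^d$.

The affine function $u=\ell-g$ is nonnegative on $2E$. If $u_0$ is its value at the center, then $u_0/2\le u\le3u_0/2$ on $E$. Write $e^{g-I}=e^{\ell-I}e^{-u}$ on $E\cap[-1,1]^d$.

- If $u_0\ge2(C_1+1)\Lambda$, this function is at most $e^{-\Lambda}$, and we approximate it by zero.
- Otherwise $0\le u\le3(C_1+1)\Lambda$. A Taylor polynomial of degree $C\Lambda$ then approximates $e^{-u}$ within $e^{-(C_1+1)\Lambda}$.

Partition the cube into cells, one inside each ellipsoid. Take all functions that equal $e^{\ell-I}$ times a polynomial of degree at most $C\Lambda$ on each cell. The dimension is at most $C(1+B/\Lambda)^{d/2}\Lambda^d$. ∎

**Lemma 3.** *Let $I:\mathbb R^d\to\mathbb R$ be convex and $G_0$-Lipschitz. Then $[-1,1]^d$ is covered by at most $C(1+G_0)^{d/2}$ ellipsoids $E$, each with an affine $\ell$ such that $\ell\ge I$ on $2E$ and $\ell-I\le C_1$ on $E\cap[-1,1]^d$. Here $2E$ is the dilation of $E$ about its center, and $C_1$ depends only on $d$.*

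*Proof.* Add the distance to the cube to $I$. It suffices to treat this new function. It is $G$-Lipschitz with $G=1+G_0$, and its open epigraph $\mathcal K$ contains no line.

We use the following facts from [20, Theorems 2.1.1 and 2.5.1, Proposition 2.3.2]. A $C^3$ convex function $\Phi$ is *self-concordant* if $|D^3\Phi(x)[u,u,u]|\le2\|u\|_x^3$, where $\|u\|_x^2=D^2\Phi(x)[u,u]$. Such a function satisfies
$$(1-\rho)\|u\|_x\le\|u\|_y\le(1-\rho)^{-1}\|u\|_x\qquad\text{whenever }\|y-x\|_x\le\rho<1.\tag{7}$$
The set $\mathcal K$ carries a self-concordant $\Phi$ with positive definite Hessian that tends to infinity at $\partial\mathcal K$. For $x\in\mathcal K$, this $\Phi$ has two further properties:

- every $y$ with $\|y-x\|_x<1$ lies in $\mathcal K$;
- $\nabla\Phi(x)\cdot(y-x)\le\nu$ for all $y\in\overline{\mathcal K}$, where $\nu=O(d)$.

**A smooth surrogate.** Let $f(r)=\min_t\{t+\Phi(r,t)\}$. The second property gives $-\partial_t\Phi\le\nu/(t-I(r))$. So a unique minimizer $t(r)$ exists, and it satisfies $\partial_t\Phi=-1$ and $0<t(r)-I(r)\le\nu$. By the implicit function theorem, $t(r)$ is $C^2$.

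For a direction $u$, put $\hat u=(u,\nabla t\cdot u)$. Differentiating $\partial_t\Phi=-1$ gives $D^2\Phi[\hat u,(0,1)]=0$. Consequently
$$\nabla f=\nabla_r\Phi,\qquad D^2f[u,u]=D^2\Phi[\hat u,\hat u],\qquad D^3f[u,u,u]=D^3\Phi[\hat u,\hat u,\hat u],$$
and $f$ is self-concordant. For a unit vector $u$, rays in direction $(u,G)$ stay in $\mathcal K$. The second property then gives $\nabla\Phi\cdot(u,G)\le0$, so $|\nabla f|\le G$.

**Counting ellipsoids.** Let $\tilde f=f+G|r|^2/2$. It is self-concordant, its Hessian is at least the identity, and its gradient maps $[-2,2]^d$ injectively into a ball of radius $CG$. Change of variables and Cauchy–Schwarz give
$$\int_{[-2,2]^d}\sqrt{\det\nabla^2\tilde f}\le CG^{d/2}.$$
Let $E_r(\rho)$ be the ball of radius $\rho$ in the Hessian norm of $\tilde f$ at $r$. Take a maximal disjoint family of ellipsoids $E_r(1/10)$ centered in the cube. Each lies in $[-2,2]^d$ and, by (7), contributes at least $c$ to the integral. So there are at most $CG^{d/2}$ of them. By maximality and two uses of (7), the ellipsoids $E=E_r(1/4)$ cover the cube, since $0.1+0.1/0.81<1/4$.

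For such an $E$, let $\ell(r')=t(r)+\nabla t(r)\cdot(r'-r)$. If $r'\in2E$, then $(r',\ell(r'))$ is within local $\Phi$-distance $1/2$ of $(r,t(r))$, and so lies in $\mathcal K$. Hence $\ell-I$ is positive and concave on the symmetric set $2E$. It is therefore at most twice its central value, and so at most $2\nu$. ∎

## B Proof of Theorem 2

### B.1 Upper Bound

Use the slots of Appendix A. Their entries are at most $e^{CL}$ in magnitude, and $o$ is an $e^{CL}$-Lipschitz function of them. Rounding each entry to $C(L+\log H)$ bits changes $o$ in $\ell_1$ by at most
$$\zeta=\frac{\varepsilon}{64(2B+3)H}.$$
The head clips coordinate $a$ of the result to $[0,e^B\pi_{\rm ref}(a\mid s)]$, obtaining $o'$, and normalizes it to $\hat P'$.

The clipping interval contains $P(a)$. So $\|o'\|_1\ge1-2\eta-\zeta\ge1/2$, and $\hat P'\le2e^{2B}P$. Since $\sqrt{\hat P'}$ is the unit vector nearest to $\sqrt{o'}$,
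$$\mathsf h(\hat P',P)\le2\,\mathsf h(o',P)\le2\,\mathsf h(o_+,P)+2\sqrt\zeta.$$
Thus (6) becomes $\kappa\le8\Gamma(\kappa+2B+1)+8(2B+3)H\zeta$. This still gives $\kappa\le\varepsilon/2$. ∎

### B.2 Lower Bound

Set
$$\tau=\frac{\log(1/\delta)}{44d},\qquad n=\big\lfloor\sqrt{\tau B/d}\big\rfloor,\qquad M=\lfloor\delta^{-1/8}\rfloor.$$
For small $\delta$ we have $\tau,n\ge1$. Let $\mathcal J=\{0,\dots,n\}^d$, and let $\mu(j)\propto e^{-|j|^2/(2\tau)}$ on $\mathcal J$.

**The instance.** There is one prompt. A response encodes a triple $(a,j,i)$, which takes at most $CL$ tokens. Under the reference, the first token $a$ is a fair bit, $j\sim\mu$, and $i$ is uniform on $[M]$, all independently.

Draw a table $f:\mathcal J\setminus\{0\}\to\{1/M,\dots,1\}$ uniformly at random. The first $d$ rewards equal $j/n$, except that they vanish when $a=1$, $j\ne0$ and $i>Mf(j)$. Any remaining reward is zero.

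Given $a=0$, the vector $nR_{1:d}$ has law $\mu$. Given $a=1$, it has law $g\mu$, where $g=f$ off the origin and $0\le g\le1/\mu(0)$ everywhere.

For $k\in\mathcal J$, take $z\in\mathcal Z$ with $z_{1:d}=nk/\tau$. This is possible because $dn^2/\tau\le B$. Completing the square shows that the optimal odds of $a=1$ are $(\mathsf Pg)(k)$. Here $\mathsf P$ is the matrix $\mathsf G_{kj}=e^{-|k-j|^2/(2\tau)}$ with its rows normalized to sum to one.

**Inverting the odds.** For $|\omega|\le\pi$, Poisson summation gives
$$\sum_{j\in\mathbb Z}e^{-j^2/(2\tau)}\cos(j\omega)=\sqrt{2\pi\tau}\sum_{l\in\mathbb Z}e^{-\tau(\omega+2\pi l)^2/2}\ge e^{-5\tau}.$$
By Parseval's identity, $\mathsf G$ has least eigenvalue at least $e^{-5d\tau}$. Its row sums, one of which is $1/\mu(0)$, are at most $(1+\sqrt{2\pi\tau})^d\le e^{2d\tau}$. Hence $\|\mathsf P^{-1}\|\le e^{7d\tau}$, and the optimal odds lie in $[0,e^{2d\tau}]$.

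Given the state at the empty response, evaluate the head at each of these weightings. By Pinsker's inequality, each first-token probability has mean squared error at most $\delta/2$. Convert it to odds and clip to $[0,e^{2d\tau}]$, which is a $4e^{4d\tau}$-Lipschitz operation. Applying $\mathsf P^{-1}$ gives an estimate $\hat g$ with
$$\mathbb E\|\hat g-g\|_2^2\le8e^{22d\tau}\delta\,|\mathcal J|=8\sqrt\delta\,|\mathcal J|.$$
Round $\hat g$ to multiples of $1/M$. The expected number of wrong table entries is at most $32M^2\sqrt\delta\,|\mathcal J|\le(|\mathcal J|-1)/4$. The entries are independent of each other and of the seed. Fano's inequality, applied to each entry, gives
$$b\ge(|\mathcal J|-1)\big(\tfrac34\log_2M-1\big)\ge cB^{d/2}\log^{d/2+1}(1/\delta).\qquad∎$$

## C Theory of Zero-Shot Schemes

### C.1 Proof of Theorem 3: Upper Bound

Let $\lambda=\log(1+B)$, and let $U$ have density $\varphi(u)=1/(\lambda(1-u+1/B))$ on $[0,1]$. For $r\in[0,1]$ and $0\le z_i\le B$, the variable
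$$1+\mathbf 1\{U<r\}\,z_ie^{z_iU}/\varphi(U)\tag{8}$$
has mean $e^{z_ir}$. It is at most $(1+\lambda)e^{z_i}$, because $(1+t)e^{-t}\le1$ for $t=z_i(1-U)$.

For each prefix $s$ and token $a$, the seed contains $n$ fresh continuations from $\pi_{\rm ref}(\cdot\mid sa)$. Each comes with independent thresholds $U_1,\dots,U_m$ of density $\varphi$. Expert $i$ sends the $2n$ bits $\mathbf 1\{U_i<R_i\}$.

For each continuation, the head multiplies (8) over $i$, taking $r=R_i$. The product has mean $Z_{sa}$ and lies in $[1,M_z]$, where
$$M_z=(1+\lambda)^me^{\|z\|_1}\le M:=(1+\lambda)^me^B.$$
Let $\hat Z_{sa}$ be the average of the $n$ products. The head outputs $\hat P(a)\propto\pi_{\rm ref}(a\mid s)\hat Z_{sa}$.

Put $P=\pi_z(\cdot\mid s)$, $W_a=\hat Z_{sa}/Z_{sa}$ and $\bar W=\sum_aP(a)W_a$. Each $W_a$ has mean one and variance at most $M_z/n$. From $x-1\le x\log x\le x(x-1)$,
$$\mathrm{KL}(\hat P\|P)\le\bar W^{-1}\sum_aP(a)(W_a-1)^2.$$
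This divergence is also always at most $\log M+B\le2\log M$. The variable $\bar W$ is an average of $n$ independent mean-one variables in $[0,M]$. So $\Pr(\bar W<1/2)\le e^{-n/(8M)}$ by Chernoff's bound.

The randomness used at $s$ is independent of that used to reach $s$. The expected regret is therefore at most
$$2\alpha HM_z/n+2H(\log M)\,e^{-n/(8M)}.$$
Since $\alpha=1/(1+\|z\|_1)$ and $e^t/(1+t)$ is increasing, $\alpha M_z\le\alpha_{\min}M$. Take $n=\lceil CMH/\delta\rceil$. Using $H\ge B$ and $\delta\le1$, both terms are at most $\varepsilon/2$. ∎

### C.2 Proof of Theorem 3: Lower Bounds

For $p,q\le1/2$ and $|\rho|\le1$, let $Q_\rho$ be the law of two bits $(X,Y)$ with means $p,q$ and $\mathbb E[XY]=pq(1+\rho)$. This law is affine in $\rho$.

We use one prompt and two rewards, setting the other rewards and weights to zero. Choose $(z_1,z_2)$ as follows, and put $p=1/(e^{z_1}-1)$ and $q=1/(e^{z_2}-1)$.

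- Without interaction, take $(B-\log3,\log3)$. Then $q=1/2$ and $p\le6e^{-B}$.
- With interaction, take $(B/2,B/2)$. Then $p=q\le2e^{-B/2}$.

In both cases
$$\mathbb E_{Q_\rho}e^{z_1X+z_2Y}=\mathbb E_{Q_\rho}(1+X/p)(1+Y/q)=4+\rho.$$
It suffices to show that an $\varepsilon$-optimal scheme has $b\ge cH/(p\delta)$.

**The instance.** Tokens are $\pm1$ and the reference is uniform. Let $T=\lfloor H/2\rfloor$, and define $\gamma$ by $T\gamma^2=40000\,\delta$. Our assumptions ensure $T\gamma^2\le1/2$ and $\gamma\le1/32$.

Draw independent uniform signs $\xi_s$ for all $|s|<T$. Define $S_\emptyset=0$ and $S_{sa}=S_s+a\gamma\xi_s$. For each prefix $u$ of length $T$, put $\rho_u=\frac12\sin S_u$. Given the signs, draw the reward pair of each completion of $u$ independently from $Q_{\rho_u}$.

**An idealized optimal policy.** For $|s|\le T$, the mean of $Z_s$ given the signs is
$$\bar Z_s=4+\tfrac12(\cos\gamma)^{T-|s|}\sin S_s.$$
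Define a law on the first $T$ tokens by $\bar\pi(u)=2^{-T}\bar Z_u/4$. It satisfies $\bar\pi(u)\ge\frac782^{-T}$. When $|s|<T$ and $|S_s|\le1$,
$$\xi_s\big(\bar\pi(+1\mid s)-\tfrac12\big)=\frac{(\cos\gamma)^{T-|s|-1}\sin\gamma\,\cos S_s}{4\bar Z_s}\ge\frac\gamma{50}.\tag{9}$$
Here we used $(\cos\gamma)^T\ge3/4$, $\sin\gamma\ge0.9\gamma$, $\cos1\ge0.54$ and $\bar Z_s\le4.5$.

Each $Z_u$ is an average of at least $2^{H/2}$ independent variables in $[1,e^B]$. By Hoeffding's inequality, $|Z_u-\bar Z_u|\le\delta$ for all $u$, except with probability at most
$$2^{T+1}\exp\big(-2^{H/2+1}\delta^2e^{-2B}\big)\le\frac{\delta}{B+1}.$$
The last step uses $H\ge C(B+L)$. Outside this exceptional event, $|\log(\pi_z(u)/\bar\pi(u))|\le\delta$. The same quantity is always at most $B+1$. So the scheme's law $\hat\pi$ on the first $T$ tokens satisfies
$$\mathbb E\,\mathrm{KL}(\hat\pi\|\bar\pi)\le3\delta,\tag{10}$$
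where the expectation is over signs, rewards and seed.

**A small state cannot reveal a sign.** Suppose $3840\,p\gamma^2b\le1/8$. Fix a prefix $s$, the seed, and all signs except $\xi_s$. Let $\rho_u^\pm$ be the correlations when $\xi_s=\pm1$. Then $|\rho_u^+-\rho_u^-|\le\gamma$, and
$$Q_{\rho_u^\pm}=\tfrac12Q_{\rho_u^++\rho_u^-}+\tfrac12Q_{\pm(\rho_u^+-\rho_u^-)}.$$
Generate each reward pair from this mixture. Condition on which pairs use the first component and on their values, all of which is independent of $\xi_s$. The remaining pairs are independent, with correlation parameters of magnitude at most $\gamma$.

Apply Lemma 4 below to these pairs. Without interaction, use part (a) and give the head the entire first reward. With interaction, use part (b). Under either sign, the head's input at $s$ is then within KL divergence $1/8$ of one common law. By Pinsker's inequality, its two laws are within total variation $1/2$. So any guess of $\xi_s$ from this input fails with probability at least $1/4$.

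**Adding up the mistakes.** Call $s$ a *mistake* if $|S_s|\le1$ and $\xi_s(\hat\pi(+1\mid s)-\frac12)\le0$. The variable $S_s$ does not involve $\xi_s$, and $\Pr(|S_s|\le1)\ge1/2$ by Chebyshev's inequality. Every fixed prefix of length below $T$ is thus a mistake with probability at least $1/8$.

Let $W$ be the fraction of mistakes among the $T$ proper prefixes of $u$. Its mean is at least $1/8$ for uniform $u$, and so at least $7/64$ under $\bar\pi$. By (10) and Pinsker's inequality, its mean under $\hat\pi$ is at least $7/64-\sqrt{3\delta/2}\ge1/10$.

By (9), each mistake costs at least $2(\gamma/50)^2$ in next-token KL divergence. The chain rule gives
$$\mathbb E\,\mathrm{KL}(\hat\pi\|\bar\pi)\ge\frac{T\gamma^2}{12500}=3.2\,\delta,$$
contradicting (10). Hence $b\ge c/(p\gamma^2)\ge cH/(p\delta)$. ∎

**Lemma 4.** *Let the pairs $(X_j,Y_j)\sim Q_{\rho_j}$ be independent, with $|\rho_j|\le\gamma\le1/32$. Call their joint law $P$, and let $P^0$ be the law with all $\rho_j=0$.*

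*(a) If $q=1/2$ and $M$ is a $b$-bit function of $Y$, then $\mathrm{KL}(P_{MX}\|P^0_{MX})\le4p\gamma^2b$.*

*(b) If $p=q$ and $\Pi$ is the transcript of a deterministic $b$-bit protocol between the holders of $X$ and $Y$, then $\mathrm{KL}(P_\Pi\|P^0_\Pi)\le3840\,p\gamma^2b$.*

*Proof.* In this proof $I$ denotes mutual information.

(a) The divergence equals $I(M;X)$. Put $U_j=(M,Y_{<j})$. The chain rule and data processing give $I(M;X)\le\sum_jI(U_j;X_j)$ and $\sum_jI(U_j;Y_j)=I(M;Y)\le b$. Since $U_j-Y_j-X_j$ is a Markov chain,
$$\mathbb E[X_j\mid U_j]-p=2\rho_jp\,\big(\mathbb E[Y_j\mid U_j]-\tfrac12\big).$$
Bounding KL by $\chi^2$ and then using Pinsker's inequality gives $I(U_j;X_j)\le4p\gamma^2I(U_j;Y_j)$. Now sum over $j$.

(b) **Reduction to one pair.** Each transcript corresponds to a rectangle of inputs, so $P^0_{XY\mid\Pi}$ is a product law. Therefore
$$I(X;Y)=\mathrm{KL}(P_{XY}\|P^0_{XY})\ge\mathrm{KL}(P_\Pi\|P^0_\Pi)+I(X;Y\mid\Pi).$$
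Put $U_j=(\Pi,X_{<j},Y_{>j})$, and define
$$D_j=I(X_j;Y_j)-I(X_j;Y_j\mid U_j),\qquad F_j=I(U_j;X_j\mid Y_j)+I(U_j;Y_j\mid X_j).$$
The chain rule gives $I(X;Y\mid\Pi)\ge\sum_jI(X_j;Y_j\mid U_j)$, so $\mathrm{KL}(P_\Pi\|P^0_\Pi)\le\sum_jD_j$. By independence of the pairs, $I(U_j;X_j\mid Y_j)\le I(\Pi;X_j\mid X_{<j},Y)$, and symmetrically for $Y_j$. Hence $\sum_jF_j\le2b$.

We also have $I(U_j;X_jY_j)=D_j+F_j$ and $960p\gamma^2\le1/2$. It therefore suffices to prove
$$D_j\le960\,p\gamma^2\,I(U_j;X_jY_j).\tag{11}$$

**One pair.** Given $X_{<j}$ and $Y_{>j}$, the variables $X_{>j}$, $Y_{<j}$ and $(X_j,Y_j)$ are independent. By the rectangle property, $P(U_j=u\mid x_j,y_j)$ factors as $f_u(x_j)g_u(y_j)$.

Drop the index $j$. Let $P^0$ now denote the law with independent $X,Y$ and this same channel to $U$, and write $\mathbb E_0$ and $I_0$ accordingly. Under $P^0$, the bits are independent given $U$. Write their conditional means as $p(1+\sigma)$ and $p(1+\tau)$. Then
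$$\sigma,\tau\ge-1,\qquad p|\sigma|\le1,\qquad p|\tau|\le1,\qquad\mathbb E_0[\sigma\tau]=0.$$
Expanding $I(X;Y)=\mathrm{KL}(P_{UXY}\|P^0_{UXY})$ gives
$$\begin{aligned}D&=\mathrm{KL}(P_U\|P^0_U)+\mathbb E\,\mathrm{KL}(P_{X\mid U}\|P^0_{X\mid U})+\mathbb E\,\mathrm{KL}(P_{Y\mid U}\|P^0_{Y\mid U})\\&\le\chi^2(P_{UX}\|P^0_{UX})+\chi^2(P_{UY}\|P^0_{UY}).\end{aligned}$$
Let $\psi(t)=\min(t^2,|t|)$. The likelihood ratio $dP/dP^0$ is $1+\rho(X-p)(Y-p)/(1-p)^2$, and $\mathbb E_0[(X-p)^2\mid U]\le p(1+|\sigma|)$. So
$$\chi^2(P_{UX}\|P^0_{UX})\le16\gamma^2p^3\,\mathbb E_0[(1+|\sigma|)\tau^2]\le16\gamma^2p^2\,\mathbb E_0[\psi(\tau)+|\sigma\tau|].$$
If $\sigma\tau<0$, one factor has magnitude at most one, and so $|\sigma\tau|\le\psi(\sigma)+\psi(\tau)$. Since $\mathbb E_0[\sigma\tau]=0$, it follows that $\mathbb E_0|\sigma\tau|\le2\,\mathbb E_0[\psi(\sigma)+\psi(\tau)]$. Adding the symmetric bound for $(U,Y)$,
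$$D\le80\gamma^2p^2\,\mathbb E_0[\psi(\sigma)+\psi(\tau)].$$
Next, $\mathrm{KL}\ge\mathsf h^2$ gives
$$\mathrm{KL}(P^0_{X\mid U}\|P^0_X)\ge p(\sqrt{1+\sigma}-1)^2\ge p\,\psi(\sigma)/6,$$
and likewise for $Y$. Thus $D\le480\,p\gamma^2I_0(U;XY)$.

Finally, $Q_\rho=\frac12Q_0+\frac12Q_{2\rho}$. Mutual information is nonnegative and concave in the input law, so $I_0(U;XY)\le2I(U;XY)$. This proves (11). ∎

### C.3 Proof of Proposition 4

A response is a pair $(a,j)\in\{0,1\}\times[n]$, and the reference is uniform. For sets $A_1,A_2\subseteq[n]$, let
$$R_i(0,j)=\tfrac34,\qquad R_i(1,j)=\mathbf 1\{j\in A_i\}.$$

(a) At most five reward vectors occur. Store one response for each, and output the stored response that maximizes $w\cdot R$. This attains the largest possible reward and pays a KL penalty of $\alpha\log(2n)$.

(b) Take $z=(B/2,B/2)$. After first token $0$, the partition function is $e^{3B/4}$. After first token $1$, it is at least $e^B/n$ if the sets intersect, and at most $e^{B/2}$ otherwise. So under $\pi_z$, the first token indicates whether the sets intersect, except with probability at most $ne^{-B/4}$.

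We may assume $\log n\le B/4$, since otherwise the regret threshold is negative. Suppose the scheme's first token is wrong with probability at least $1/3$ on some instance. By (2), its regret on that instance is at least
$$\tfrac\alpha3\big(B/4-\log n\big)-\alpha\log2\ge\tfrac1{12}-\alpha\log(4n).$$
A scheme with smaller regret therefore decides set disjointness with error at most $1/3$ on every input. Any such protocol needs $\Omega(n)$ bits, even with shared randomness [21]. ∎
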